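# A short proof of the tight uncertainty bounds for identification in Sobolev spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Novara, Nicolì and Calafiore identify a model from noisy samples of a function and its derivatives, and equip it with tight closed-form uncertainty bounds. Their proof is a reduction to two earlier theorems. We give a self-contained proof of a few lines. Since the model fits the data, every error bar of the residue contains zero. A single tent, placed at the point of interest, then shows tightness, and it can be smoothed without violating any constraint. No Lipschitz extension of the data is constructed. The proof also corrects the original statement: the derivative bounds are tight only if the feasible set includes an amplitude constraint, which follows from the original assumptions.

## 1 Introduction

Let a nonlinear discrete-time system be described by
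$$y_{t+1}=f_o(x_t)+\xi_{t+1},$$
where $x_t$ collects past inputs and outputs, $\xi_t$ is a bounded disturbance and $f_o$ is unknown. Novara, Nicolì and Calafiore [1] use convex optimization to find a model $\hat f$ that fits samples of $f_o$ and of its first derivatives. They show that $\hat f$ is optimal within a factor two in a Sobolev norm. Their analysis culminates in [1, Theorem 5], which gives tight pointwise bounds on $f_o$ and its derivatives. We take this as the main theorem. Theorem numbers and comments on [1] refer to its 2019 arXiv version.

*Related literature.* In [1], the validity of the bounds is obtained from [2, Theorem 3], and their tightness from [3, Theorem 2]. The bounds are versions of the envelopes of McShane [4] and Whitney [5]; see also Beliakov [6]. The simplest tightness argument for noisy data that we know is the one in the proof of Foucart's [7, Theorem 1]. It shows that the upper envelope, a minimum of cones centered at the samples, is itself feasible. This takes two steps:

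- (a) the envelope is Lipschitz with the right constant;
- (b) it meets every error bar, as is seen by comparing it with the lower envelope.

This suffices for the class of all Lipschitz functions considered in [7]. In [1], however, feasible functions must have classical derivatives, and the envelope has corners. A third step is then needed:

- (c) the envelope is approximated by differentiable functions that keep the same Lipschitz constant and still meet every error bar.

Step (c) is not automatic, as Section 6.1 shows.

*Main contributions.* We replace (a)–(c) with one explicit function and one use of the triangle inequality. This is made possible by a hypothesis of [1, Theorem 5] that the envelope argument does not use: $\hat f$ itself fits the data. A nonnegative perturbation of $\hat f$ can therefore violate no lower constraint, and a single tent can be fitted under the upper ones. The proof treats the function and its derivatives together, with no separate case for zero noise or repeated samples.

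The tools are standard. Tents are familiar as "fooling functions" for zero data in information-based complexity; see [8, Section 2] and [9] for that method. Lowering and truncating a function before mollifying it is a common device in analysis. Our contribution is the observation that these tools give the exact bounds of [1] for arbitrary data.

Two qualifications are in order. First, the tightness claim for derivatives is false as printed in [1]. We prove the corrected claim and determine exactly when the printed one holds. Second, the factor-two result already has a one-line proof [8, 9]. We include it for completeness and claim no simplification of it.

*Paper organization.* Sections 2 and 3 fix the notation and assumptions. Section 4 recalls the factor-two result, and Section 5 states the main theorem. Section 6 gives two examples and Section 7 concludes. The proofs are collected in the Appendix.

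## 2 Notation and preliminaries

Throughout, $X\subset\mathbb R^{n_x}$ is compact, $\|\cdot\|$ is the $\ell_\infty$ norm and $a_+\doteq\max(a,0)$. We write $f^{(0)}\doteq f$ and $f^{(i)}\doteq\partial f/\partial x_i$ for $i=1,\dots,n_x$.

As in [1], derivatives are classical. That is, they are limits of difference quotients formed with points of $X$, extended by continuity to any boundary points where such limits cannot be formed. The set $X$ is understood to allow this, as does any set that is the closure of its interior.

**Definition 1.** For $1\le p\le\infty$, the space $\mathcal S_{1p}(X)$ consists of the functions $f$ for which $f^{(0)},\dots,f^{(n_x)}$ exist and lie in $L_p(X)$. Its norm is $\|f\|_{\mathcal Sp}\doteq\sum_{i=0}^{n_x}\|f^{(i)}\|_p$. For $0\le\gamma<\infty$,
$$\mathcal L(\gamma,X)\doteq\{f\in\mathcal S_{1p}(X):\ |f(x)-f(w)|\le\gamma\|x-w\|\ \ \forall x,w\in X\}.$$

Since $X$ is compact, every $C^\infty$ function on $\mathbb R^{n_x}$ restricts to an element of $\mathcal S_{1p}(X)$.

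## 3 Problem formulation

The data are points $\tilde x_1,\dots,\tilde x_L\in X$ and vectors $\tilde z^i=(\tilde z^i_1,\dots,\tilde z^i_L)$ of noisy samples of $f_o^{(i)}$. Write $f(\tilde x)\doteq(f(\tilde x_1),\dots,f(\tilde x_L))$. Let $f_o,\hat f\in\mathcal S_{1p}(X)$, and let finite constants $\mu^i,\gamma^i\ge0$ be given. The assumptions of [1] are that, for $i=0,\dots,n_x$:

- **(A1)** the noise is bounded: $\|\tilde z^i-f_o^{(i)}(\tilde x)\|_q\le\mu^i$;
- **(A2)** the model fits the data: $\|\tilde z^i-\hat f^{(i)}(\tilde x)\|_q\le\mu^i$;
- **(A3)** the residue is Lipschitz: $f_o^{(i)}-\hat f^{(i)}\in\mathcal L(\gamma^i,X)$.

In [1], $\hat f$ is a linear combination of basis functions, and (A2) is the constraint imposed on its coefficients. This parametrization is not needed here.

**Problem 1.** For given $i$ and $x\in X$, find the smallest closed interval containing all values of $f_o^{(i)}(x)$ that are compatible with the information on $f_o^{(i)}$.

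**Remark 1.** Theorems 6 and 7 of [1] concern a separate step, the estimation of missing derivative samples by local least squares. They are not used here, and they need a stronger excitation hypothesis than the one stated. To see this, sample $f_o(x)=x_1^2$ on $[-1,1]^2$ without noise at the origin and at the points $(1/j,1/j^2)$, $j\ge2$. Any two of the latter points give a positive definite Gram matrix. Yet the linear function $x_2$ fits all the samples. The gradient estimate at the origin is thus always $(0,1)$, while $\nabla f_o(0)=0$. $\star$

## 4 Optimality analysis

**Definition 2.** The feasible function sets are
$$\begin{aligned}
\mathrm{FFS}_{\mathcal S}&\doteq\{f\in\mathcal S_{1p}(X):\ \|\tilde z^i-f^{(i)}(\tilde x)\|_q\le\mu^i,\ i=0,\dots,n_x\},\\
\mathrm{FFS}_{\mathcal L}&\doteq\{f\in\mathrm{FFS}_{\mathcal S}:\ f^{(i)}-\hat f^{(i)}\in\mathcal L(\gamma^i,X),\ i=0,\dots,n_x\}.
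\end{aligned}$$
The worst-case error of $g$ on a set $F$ is $\mathrm{WE}(g,F)\doteq\sup_{f\in F}\|f-g\|_{\mathcal Sp}$.

The next statement contains Theorems 1–4 of [1].

**Theorem 1.** *Assume (A2), and let $F$ be $\mathrm{FFS}_{\mathcal S}$ or $\mathrm{FFS}_{\mathcal L}$. Then $F\neq\emptyset$ and $\mathrm{WE}(\hat f,F)\le2\inf_g\mathrm{WE}(g,F)$.*

**Proof.** Given in the Appendix. $\square$

This result compares $\hat f$ with other models, but does not say how large its error is. That information comes from the uncertainty bounds.

## 5 Uncertainty bounds

Let $q=\infty$. The error bar of the residue at $\tilde x_k$ has endpoints
$$\underline h^i_k\doteq\tilde z^i_k-\hat f^{(i)}(\tilde x_k)-\mu^i,\qquad \overline h^i_k\doteq\tilde z^i_k-\hat f^{(i)}(\tilde x_k)+\mu^i .$$
Define
$$\overline\Delta^i(x)\doteq\min_k\big(\overline h^i_k+\gamma^i\|x-\tilde x_k\|\big),\qquad
\underline\Delta^i(x)\doteq\max_k\big(\underline h^i_k-\gamma^i\|x-\tilde x_k\|\big).$$
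Put $\bar\gamma\doteq\infty$ for $i=0$ and $\bar\gamma\doteq\gamma^0$ for $i>0$. The bounds of [1] are
$$\overline f^i\doteq\hat f^{(i)}+\min(\bar\gamma,\overline\Delta^i),\qquad
\underline f^i\doteq\hat f^{(i)}+\max(-\bar\gamma,\underline\Delta^i).\tag{1}$$

**Definition 3.** For $c\in[0,\infty]$, let
$$\mathcal F^i_c\doteq\{f:\ f-\hat f^{(i)}\in\mathcal L(\gamma^i,X),\ \ \|\tilde z^i-f(\tilde x)\|_\infty\le\mu^i,\ \ |f-\hat f^{(i)}|\le c\text{ on }X\}.$$

The set called $\mathcal F^i$ in [1] is $\mathcal F^i_\infty$.

**Theorem 2.** *Assume (A1)–(A3) with $q=\infty$. Let $i\in\{0,\dots,n_x\}$ and $x\in X$.*

*(i) For every $c\in[0,\infty]$,*
$$\begin{aligned}
\sup_{f\in\mathcal F^i_c}f(x)&=\hat f^{(i)}(x)+\min\big(c,\overline\Delta^i(x)\big),\\
\inf_{f\in\mathcal F^i_c}f(x)&=\hat f^{(i)}(x)+\max\big(-c,\underline\Delta^i(x)\big).
\end{aligned}$$

*(ii) The function $f_o^{(i)}$ belongs to $\mathcal F^i_{\bar\gamma}$. Consequently,*
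$$\inf_{f\in\mathcal F^i_{\bar\gamma}}f(x)=\underline f^i(x)\le f_o^{(i)}(x)\le\overline f^i(x)=\sup_{f\in\mathcal F^i_{\bar\gamma}}f(x).$$

**Proof.** Given in the Appendix. $\square$

The inequalities in (ii) are those of [1, Theorem 5], under the same hypotheses. For $i=0$, the equalities are also those of [1].

For $i>0$, tightness is asserted in [1] over $\mathcal F^i_\infty$. That set omits the constraint $|f-\hat f^{(i)}|\le\gamma^0$, from which the truncation in (1) comes. By (i), the printed assertion holds for the upper bound exactly when $\overline\Delta^i(x)\le\gamma^0$, and for the lower bound exactly when $\underline\Delta^i(x)\ge-\gamma^0$. It can be repaired by adding the constraint to the set, or by removing the truncation from (1). These are the cases $c=\bar\gamma$ and $c=\infty$ of (i), so both repairs are proved.

**Remark 2.** The upper estimate in the proof of (i) uses no differentiability, while the residues that approach it are $C^\infty$. Part (i) therefore holds for every regularity class between $C^\infty$ and Lipschitz. In the Lipschitz class no smoothing is needed, and the tent itself attains the bound. The argument does rely on (A2), so it does not replace the results of [3, 7], where no data-consistent reference model is assumed. $\star$

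## 6 Examples

In both examples $n_x=1$, $f_o=\hat f=0$, $\mu^0=\mu^1=0$ and $\gamma^0=\gamma^1=1$. All samples are zero and (A1)–(A3) hold.

### 6.1 Example: the role of differentiability

Let $X=[-1,1]$, with samples at $\pm1$. Then $\overline f^0(w)=1-|w|$. This is the only 1-Lipschitz function on $X$ that vanishes at $\pm1$ and equals $1$ at the origin. It is not differentiable, so the supremum in Theorem 2 is not attained at $x=0$, and some approximation is unavoidable. Simply mollifying the envelope $\min(|w-1|,|w+1|)$ does not work, because the result is positive at the samples.

For general error bars, step (c) can even be impossible. The values $1,0,1$ at the points $-1,0,1$ have a 1-Lipschitz interpolant, but no differentiable 1-Lipschitz interpolant.

### 6.2 Example: the role of the amplitude constraint

Let $X=[0,2]$, with one sample at $0$. Then $\overline f^1(2)=\min(1,2)=1$. However, $f(w)=w$ belongs to $\mathcal F^1_\infty$ and $f(2)=2$. Thus $\overline f^1$ is not the supremum over the set $\mathcal F^1$ of [1].

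## 7 Conclusions

When the model fits the data, the worst case at a point is obtained by adding a single tent to the model or subtracting one from it. This gives a direct proof of the uncertainty bounds of [1] in the differentiable class where they are stated. It also identifies the set over which the derivative bounds are tight. As in [1], each derivative is treated separately, and tightness over the joint set $\mathrm{FFS}_{\mathcal L}$ is not claimed.

## Appendix: Theorem proofs

**Proof of Theorem 1** (classical; see [8, 9]). By (A2), and since $0\in\mathcal L(\gamma^i,X)$, we have $\hat f\in F$. Hence, for every $f\in F$ and every $g$,
$$\|f-\hat f\|_{\mathcal Sp}\le\|f-g\|_{\mathcal Sp}+\|\hat f-g\|_{\mathcal Sp}\le2\,\mathrm{WE}(g,F).\qquad\square$$

**Proof of Theorem 2.** (i) Drop the index $i$ from $\gamma^i$, $\underline h^i_k$, $\overline h^i_k$ and $\overline\Delta^i$. The function $\hat f^{(i)}+r$ lies in $\mathcal F^i_c$ exactly when
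$$r\in\mathcal L(\gamma,X),\qquad |r|\le c,\qquad \underline h_k\le r(\tilde x_k)\le\overline h_k\quad\forall k.\tag{2}$$
Assumption (A2) says that $\underline h_k\le0\le\overline h_k$. In particular, $b\doteq\min(c,\overline\Delta(x))\ge0$.

If $r$ satisfies (2), then $r(x)\le c$ and $r(x)\le\overline h_k+\gamma\|x-\tilde x_k\|$ for all $k$. Hence $r(x)\le b$.

Conversely, let $\epsilon>0$, and let $\eta$ be a $C^\infty$ probability density supported in $\{v:\|v\|\le\epsilon\}$. Define the smoothed tent
$$r(w)\doteq\int\big(b-\gamma\epsilon-\gamma\|w-x-v\|\big)_+\,\eta(v)\,dv .$$
It is $C^\infty$, being a convolution with $\eta$, and $\gamma$-Lipschitz, being an average of $\gamma$-Lipschitz functions. Since $\epsilon+\|w-x-v\|\ge\|w-x\|$ on the support of $\eta$,
$$0\le r(w)\le\big(b-\gamma\|w-x\|\big)_+ .$$
The right side is at most $b\le c$. At $w=\tilde x_k$ it is at most $\overline h_k$, because $b\le\overline h_k+\gamma\|x-\tilde x_k\|$ and $\overline h_k\ge0$. As $\underline h_k\le0$, the function $r$ satisfies (2). Moreover, $r(x)\ge b-2\gamma\epsilon$, and $\epsilon$ is arbitrary. This proves the formula for the supremum. The formula for the infimum follows on replacing $(r,\underline h_k,\overline h_k)$ with $(-r,-\overline h_k,-\underline h_k)$.

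(ii) By (A1) and (A3), $f_o^{(i)}\in\mathcal F^i_\infty$. The difference quotients of $f_o-\hat f$ along the coordinate axes are at most $\gamma^0$ in absolute value, again by (A3). Hence $|f_o^{(i)}-\hat f^{(i)}|\le\gamma^0$ for $i>0$. Thus $f_o^{(i)}\in\mathcal F^i_{\bar\gamma}$, and (i) with $c=\bar\gamma$ completes the proof. $\square$
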